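# ASYMPTOTIC NORMALITY ABOUT ITS MEAN OF THE KERNEL ESTIMATE OF MATUSITA'S AFFINITY BETWEEN ANY TWO DISTINCT OVERLAPPING DENSITIES

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $f$ and $g$ be probability densities on $\mathbb R^d$ with affinity $\rho=\int\sqrt{fg}$. Ahmad [1] estimates $\rho$ by $\hat\rho=\int(\hat f\hat g)^{1/2}$, where $\hat f$ and $\hat g$ are kernel estimates from two independent samples of size $n$, and asks for the limiting distribution of $\hat\rho$. Suppose that the kernel is a probability density and that the bandwidth satisfies $a_n\to0$ and $na_n^d\to\infty$.

With no smoothness, positivity or tail condition on $f$ and $g$, we prove that (i) $\operatorname{Var}\hat\rho\le2/n$, with a corresponding sub-Gaussian tail bound, and (ii) $(\hat\rho-E\hat\rho)/(\operatorname{Var}\hat\rho)^{1/2}$ is asymptotically standard normal whenever $0<\rho<1$. Conclusion (ii) also holds for $f=g$ if the kernel is bounded with bounded support, or if it is exponentially bounded and $a_n(\log n)^4\to0$. It can fail for $\rho=0$, and for $f=g$ with other kernels.

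### 1. Introduction

Consider two distributions $F$ and $G$ on $\mathbb R^d$ with Lebesgue densities $f$ and $g$. Their affinity, in the sense of Matusita [9], is

$$\rho=\int[f(x)g(x)]^{1/2}dx.\tag{1.1}$$

It equals $1$ exactly when $F=G$, and $0$ exactly when $F$ and $G$ are mutually singular. Given independent samples $X_1,\dots,X_n$ from $F$ and $Y_1,\dots,Y_n$ from $G$, a probability density $k$ and a bandwidth $a=a_n>0$, write $k_z(x)=a^{-d}k[(x-z)/a]$ and

$$\hat f=\frac1n\sum_{i=1}^nk_{X_i},\qquad \hat g=\frac1n\sum_{i=1}^nk_{Y_i},\qquad \hat\rho=\int(\hat f\hat g)^{1/2}.\tag{1.2}$$

The usual condition on the bandwidth is

$$a_n\to0\quad\text{and}\quad na_n^d\to\infty.\tag{1.3}$$

Ahmad [1] proves that $E(\hat\rho-\rho)^2\to0$ under (1.3) when $d=1$, the densities are almost everywhere continuous, $k$ is bounded and $|u|k(u)\to0$ as $|u|\to\infty$. He obtains strong consistency under further assumptions, among them positive lower bounds on $f$ and $g$, and he leaves the limiting distribution open. For consistency, every condition except (1.3) is removed by the $L_1$ theorem of Devroye [4]. The remaining problem is the size and the law of the random error.

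The results on this problem that we know of all restrict the distributions. Singh and Póczos [12] prove exponential concentration of a clipped kernel estimate for Hölder densities bounded away from zero on a cube. Moon and Hero [10] prove asymptotic normality of an ensemble of plug-in estimates for smooth densities bounded away from zero on a bounded support. Berrett and Samworth [2] allow small densities, and obtain efficient, asymptotically normal nearest neighbour estimates under smoothness, moment and integrability conditions. Sreekumar, Goldfeld and Kato [13] treat a Gaussian kernel with fixed bandwidth under integrability conditions. Yang and Jones [15] give normal limits for a sample-splitting kernel estimate, assuming bounded second derivatives and, when $F=G$, a support of finite size. For a different statistic, the $L_1$ norm of $\hat f-E\hat f$, Giné, Mason and Zaitsev [5] prove a central limit theorem with no condition on the density. Their result is the model for ours.

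We show that

$$\frac{\hat\rho-E\hat\rho}{(\operatorname{Var}\hat\rho)^{1/2}}\to N(0,1)\quad\text{in distribution}\tag{1.4}$$

for **every** pair of densities with $0<\rho<1$, **every** kernel density and **every** bandwidth sequence satisfying (1.3) (Theorem 2.3). This rests on a distribution-free concentration inequality (Theorem 2.1) and on asymptotic bounds for the variance (Theorem 2.2). The usual linear expansion of $\hat\rho$ is false in this generality (Remark 2.2), so (1.4) needs a different argument. Theorem 2.4 gives (1.4) for every $f=g$ when the kernel is exponentially bounded, with the extra condition $a_n(\log n)^4\to0$ if its support is unbounded. Remarks 2.3 and 2.4 show that Theorem 2.3 fails at both $\rho=0$ and $\rho=1$, even under Ahmad's assumptions for mean square consistency.

The limit theorems in [2] and [15] concern other estimates and are centred at $\rho$, so they are not special cases of (1.4). In (1.4) the centring at $E\hat\rho$ cannot in general be replaced by $\rho$. Remark 2.1 shows this and gives a case where it can.

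Throughout, $f$, $g$ and $k$ are arbitrary probability densities unless more is stated. The letters $c,C$ denote positive constants not depending on $n$.

### 2. Main results

Put $f_a=E\hat f$ and $g_a=E\hat g$. These tend to $f$ and $g$ in $L_1$ as $a\to0$. Devroye's theorem [4] states that (1.3) implies $\int|\hat f-f|\to0$ with probability one, and hence in mean.

Extend both samples to infinite independent sequences, and set

$$U=\sum_{i\le p}k_{X_i},\qquad V=\sum_{j\le q}k_{Y_j},\qquad T_{p,q}=\int\sqrt{UV},\qquad T=T_{n,n}=n\hat\rho .$$

In the *Poisson model* we take $(p,q)=(N,N')$, where $N,N'$ are independent Poisson variables of mean $n$, independent of the sequences. For a statistic $\Phi$ and an observation $z$, let $D_z\Phi$ be $\Phi$ minus its value with $z$ deleted. Then

$$\operatorname{Var}\Phi\le E\sum_z(D_z\Phi)^2.\tag{2.1}$$

For fixed sample sizes this is the Efron–Stein inequality [3, Theorem 3.1]. For a Poisson process it is the Poincaré inequality combined with Mecke's formula [8, Chapters 4 and 18].

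For an $X$-observation $z$ and a Borel set $B$, let $\alpha_z(B)=\int_Bk_z\sqrt{V/U}$. Here and below, an integrand with a factor $k_z$ is zero where $k_z=0$. For a $Y$-observation, interchange $U$ and $V$. For an $X$-observation we have $\sqrt U-\sqrt{U-k_z}\le k_z/\sqrt U$, and Schwarz's inequality gives $\alpha_z(B)^2\le\int_Bk_z\cdot\int_Bk_zV/U$. Hence, for any set $\mathcal Z$ of observations,

$$0\le D_z\int_B\sqrt{UV}\le\alpha_z(B),\qquad\sum_{z\in\mathcal Z}\alpha_z(B)^2\le\Big(\max_{z\in\mathcal Z}\int_Bk_z\Big)\int_B(U+V).\tag{2.2}$$

Also, since $(\sqrt U-\sqrt{EU})^2\le(U-EU)^2/EU$ when $EU>0$, at each point we have

$$E(\sqrt U-\sqrt{EU})^2\le\min(2EU,\ a^{-d}\sup k).\tag{2.3}$$

**THEOREM 2.1.** *For all $f,g,k,n,a$ and all $t>0$,*

$$\operatorname{Var}\hat\rho\le\frac2n,\qquad P\big\{|\hat\rho-E\hat\rho|\ge t+\sqrt{2/n}\big\}\le4e^{-nt^2/8}.\tag{2.4}$$

*Under (1.3), moreover, $\hat\rho\to\rho$ with probability one and in mean square.*

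**PROOF.** Write $\alpha_z=\alpha_z(\mathbb R^d)$. By (2.2), $\sum\alpha_z^2\le2n$, so (2.1) gives the variance bound.

Let $\omega,\omega'$ be two values of the vector of $2n$ observations. Form $U,V$ and $\alpha_z$ from $\omega$, and form $U_0,V_0$ from the coordinates on which $\omega$ and $\omega'$ agree. Since $\sqrt{uv}\ge u+v-1$ on $[0,1]^2$,

$$T(\omega')\ge\int\sqrt{U_0V_0}\ge\int_{UV>0}\sqrt{UV}\Big(\frac{U_0}U+\frac{V_0}V-1\Big)=T(\omega)-\sum_{i:\,\omega_i\ne\omega_i'}\alpha_{\omega_i}.$$

Talagrand's inequality [14] states that, for a product measure, $P(A)P\{\operatorname{dist}(\cdot,A)\ge u\}\le e^{-u^2/4}$, where

$$\operatorname{dist}(\omega,A)=\sup_{\gamma\ge0,\ |\gamma|\le1}\ \inf_{\omega'\in A}\ \sum_{i:\,\omega_i\ne\omega_i'}\gamma_i .$$

We have just shown that $\operatorname{dist}(\omega,\{T\le y\})\ge[T(\omega)-y]/\sqrt{2n}$. Thus $P(T\le y)P(T\ge y+nt)\le e^{-nt^2/8}$. Take first $y$, and then $y+nt$, to be a median of $T$. A median lies within one standard deviation of the mean, so (2.4) follows.

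The last assertion is the known consequence of Devroye's theorem and the bound

$$|\hat\rho-\rho|\le\Big(\int|\hat f-f|\Big)^{1/2}+\Big(\int|\hat g-g|\Big)^{1/2},\tag{2.5}$$

which holds for any four densities by Schwarz's inequality, as in [1]. ∎

Let $\phi=\frac12\sqrt{g/f}$ and $\psi=\frac12\sqrt{f/g}$, and let $S_F,S_G$ be the closed supports of $F,G$. Define

$$\sigma^2=\operatorname{Var}\phi(X_1)+\operatorname{Var}\psi(Y_1)=\tfrac14[G(f>0)+F(g>0)]-\tfrac12\rho^2,$$

$$\beta=G(S_F\cap\{f=0\})+F(S_G\cap\{g=0\}).$$

Since $\rho^2\le G(f>0)F(g>0)$, we have $\sigma^2\ge\rho(1-\rho)/2$. If each density is positive almost everywhere on its own support, then $\beta=0$. If $F$ and $G$ are equivalent, then $\beta=0$ and $\sigma^2=(1-\rho^2)/2$.

**THEOREM 2.2.** *Under (1.3),*

$$\sigma^2\le\liminf n\operatorname{Var}\hat\rho\le\limsup n\operatorname{Var}\hat\rho\le\sigma^2+\beta.\tag{2.6}$$

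*If also $\beta=0$, then $E(\hat\rho-\rho)^2=(E\hat\rho-\rho)^2+[\sigma^2+o(1)]/n$, and*

$$nE\Big\{\hat\rho-E\hat\rho-\frac1n\sum_{i=1}^n[\phi(X_i)+\psi(Y_i)-\rho]\Big\}^2\to0.\tag{2.7}$$

**PROOF.** Each statement below about the $X$-sample has a counterpart for the $Y$-sample. We first show that

$$E|D_{X_1}T_{p,q}-\phi(X_1)|\to0\quad\text{whenever }p/n\to1,\ q/n\to1.\tag{2.8}$$

Let $Z$ have density $k$ and be independent of the data. Put

$$\xi=X_1+aZ,\qquad U'=U-k_{X_1},\qquad\tau=\frac{\sqrt{V(\xi)}}{\sqrt{U(\xi)}+\sqrt{U'(\xi)}}.$$

Then $D_{X_1}T_{p,q}=E(\tau\mid\text{data})$.

By Devroye's theorem, $E\int|U'/n-f|\to0$ and $E\int|V/n-g|\to0$. The functions $U'$ and $V$ are independent of $\xi$, and the density $f_a$ of $\xi$ tends to $f$ in $L_1$. Therefore $U'(\xi)/n-f(\xi)$ and $V(\xi)/n-g(\xi)$ tend to $0$ in probability. Continuity of translation in $L_1$, applied conditionally on $Z$, gives $f(\xi)\to f(X_1)$ and $g(\xi)\to g(X_1)$ in probability. Finally, $k_{X_1}(\xi)/n=k(Z)/(na^d)\to0$. Hence $\tau\to\phi(X_1)$ in probability. By symmetry in $X_1,\dots,X_p$,

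$$E\tau^2\le E\int Vk_{X_1}/U\le q/p .$$

So the variables $\tau$ are uniformly integrable, and (2.8) follows.

Now take $p=q=n$ and write $D=D_{X_1}T$. Let $\phi_n(X_1)=E(D\mid X_1)$, and define $\psi_n$ in the same way. Since $T-D$ is independent of $X_1$, the variable $E(T\mid X_1)$ equals $\phi_n(X_1)$ plus a constant. Projecting $T$ onto sums of functions of single observations gives

$$n\operatorname{Var}\hat\rho\ge\operatorname{Var}\phi_n(X_1)+\operatorname{Var}\psi_n(Y_1).\tag{2.9}$$

By (2.8), $\phi_n\to\phi$ in $L_1(F)$. Fatou's lemma now gives the lower bound in (2.6).

For the upper bound, let $B$ be the closed $\delta$-neighbourhood of $S_F$. By the conditional Schwarz inequality, the second moment of $E(\tau1_{\{\xi\notin B\}}\mid\text{data})$ is at most $P(a|Z|>\delta)E\tau^2$, which tends to $0$. On the other hand,

$$E\tau^21_{\{\xi\in B\}}=\int_Bg_a\,E\Omega,\qquad\Omega=\sum_i\frac{k_{X_i}}{(\sqrt U+\sqrt{U-k_{X_i}})^2}\le\frac1{(1+\sqrt{1-w})^2}\le1,$$

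where $w=\max_ik_{X_i}/U$. For every $M>0$,

$$E\int\frac{\max_ik_{X_i}}n\le\int_{k>M}k+E\int\min\Big(\hat f,\frac M{na^d}\Big).$$

The last term tends to $0$ and $M$ is arbitrary, so the left side tends to $0$. Hence $w\to0$ in $P\times G$-measure on $\{f>0\}$. It follows that $\limsup ED^2\le\frac14G(f>0)+G(B\cap\{f=0\})$. Letting $\delta\downarrow0$ yields

$$\limsup ED^2\le E\phi^2(X_1)+G(S_F\cap\{f=0\}).$$

Since $D$ is bounded in $L_2$, (2.8) implies that $D\to\phi(X_1)$ weakly in $L_2$. Consequently

$$\limsup E[D-\phi(X_1)]^2\le G(S_F\cap\{f=0\}),\qquad\operatorname{Cov}[\phi(X_1),D-\phi(X_1)]\to0.$$

Let $L=\sum_{i\le n}[\phi(X_i)+\psi(Y_i)]$, so that $\operatorname{Var}L=n\sigma^2$. The first relation and (2.1) give $\limsup n^{-1}\operatorname{Var}(T-L)\le\beta$. The second gives $\operatorname{Cov}(L,T-L)=o(n)$, because $\operatorname{Cov}[\phi(X_1),T-L]=\operatorname{Cov}[\phi(X_1),D-\phi(X_1)]$. These two facts prove the remaining assertions. ∎

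The next theorem is the main result. It does not require $\beta=0$.

**THEOREM 2.3.** *If $0<\rho<1$ and (1.3) holds, then (1.4) holds, with convergence of all moments.*

**PROOF.** We first pass to the Poisson model by means of the cost of adding one observation, a device used, for example, by Penrose and Yukich [11]. Since (2.8) holds along all sequences,

$$E|T_{p,q}-T_{p-1,q}-\phi(X_p)|\to0\quad\text{uniformly for }|p-n|,\ |q-n|\le n^{2/3},$$

and similarly in the second index. Move from $(n,n)$ to $(N,N')$ one observation at a time. There are $O_P(\sqrt n)$ steps, and $E\phi(X_1)=E\psi(Y_1)=\rho/2$. Hence

$$T=K+n\rho+o_P(\sqrt n),\qquad\text{where }K=T_{N,N'}-\tfrac12\rho(N+N').\tag{2.10}$$

Work now in the Poisson model. Fix $m$, and cut $\mathbb R^d$ by parallel hyperplanes into slabs $Q_1,\dots,Q_m$ with $(F+G)(Q_l)=2/m$. Let $N_l$ be the number of observations of both samples in $Q_l$, and put

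$$K_l=\int_{Q_l}\sqrt{UV}-\tfrac12\rho N_l,\qquad K_l'=E(K_l\mid\text{the observations in }Q_l).$$

Then $K=\sum K_l$, and the $K_l'$ are independent.

Let $B$ be the part of $Q_l$ within distance $\delta$ of its complement. If $z\notin Q_l$, then $\int_{Q_l\setminus B}k_z\le P(a|Z|>\delta)$. Apply (2.1) conditionally to the process outside $Q_l$, and apply (2.2) to $B$ and to $Q_l\setminus B$. This gives

$$E(K_l-K_l')^2\le E\sum_{z\notin Q_l}\alpha_z(Q_l)^2\le2n\int_B(f_a+g_a)+4nP(a|Z|>\delta).$$

Letting $n\to\infty$ and then $\delta\downarrow0$, we obtain, for each fixed $m$,

$$n^{-1}E\Big(K-\sum_lK_l'\Big)^2\to0.\tag{2.11}$$

Next we bound fourth moments. Let $\Phi=K_l-EK_l$ and $\Gamma=\sum_z(D_z\Phi)^2$. All moments of $\Phi$ are finite, since $|K_l|\le N+N'$. By (2.2),

$$\Gamma\le\int_{Q_l}(U+V)+N_l .$$

The right side is a sum over the Poisson process of terms in $[0,2]$, with mean $\mu=[4/m+o(1)]n$. So $E\Gamma^2\le\mu^2+2\mu$. Since $D_z(\Phi^2)=(2\Phi-D_z\Phi)D_z\Phi$, applying (2.1) to $\Phi$ and to $\Phi^2$ gives

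$$E\Phi^4\le(E\Gamma)^2+8E(\Phi^2\Gamma)+2E\Gamma^2\le3E\Gamma^2+8(E\Phi^4\,E\Gamma^2)^{1/2}.$$

Thus $E\Phi^4\le70E\Gamma^2$. By Jensen's inequality,

$$\limsup_n\ n^{-2}\sum_lE(K_l'-EK_l')^4\le1120/m.\tag{2.12}$$

Let $m=m_n\to\infty$ so slowly that (2.11) still holds and the normalized sum in (2.12) tends to $0$. By (2.1) and (2.2), $\operatorname{Var}K\le4n$. So any subsequence has a further subsequence on which $n^{-1}\operatorname{Var}K$ has a limit $v$. Along it, $(K-EK)/\sqrt n\to N(0,v)$, by Lyapunov's theorem if $v>0$ and trivially if $v=0$. By (2.10), $(T-c_n)/\sqrt n\to N(0,v)$, where $c_n=EK+n\rho$.

By (2.4), $(T-ET)/\sqrt n$ is tight, so $(ET-c_n)/\sqrt n$ is bounded along this subsequence. By (2.4) again, all moments of $(T-c_n)/\sqrt n$ converge. Thus $ET-c_n=o(\sqrt n)$ and $n\operatorname{Var}\hat\rho\to v$. Theorem 2.2 gives $v\ge\rho(1-\rho)/2>0$. The conclusion therefore holds along a further subsequence of every subsequence, which proves the theorem. ∎

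When $f=g$ we have $\sigma^2=\beta=0$, so $\operatorname{Var}\hat\rho=o(1/n)$ and a finer argument is needed.

**THEOREM 2.4.** *Let $f=g$, let (1.3) hold, and let $k(u)\le Ce^{-b|u|}$ for some $b>0$. Suppose that $k$ has bounded support or that $a_n(\log n)^4\to0$. Then (1.4) holds, and $\liminf n^2a_n^d\operatorname{Var}\hat\rho>0$.*

**PROOF.** If $k$ has unbounded support, restrict it to $|u|\le R=C\log n$ and renormalize, with $C$ so large that the change in $L_1$ is at most $n^{-2}$. By (2.5) this changes $T$ by at most $2$. That is harmless, because we shall show that $\operatorname{Var}T\to\infty$. In both cases we may thus assume that $k$ vanishes for $|u|>R$, where $R\ge1$ and $aR^4\to0$. The exponential bound holds uniformly in $n$, and $k\le\kappa$ for a constant $\kappa$. We take $n$ large throughout.

Dividing the observations by $a$ and using bandwidth $1$ leaves $T$ unchanged. We do so, and now $k_z=k(\cdot-z)$. Let $\lambda$ be $n$ times the law of $X_1/a$, and put

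$$\Lambda=\int k_z\,\lambda(dz),\qquad A=\int\min(1,\Lambda),\qquad H_{p,q}=\int(\sqrt U-\sqrt V)^2=p+q-2T_{p,q}.$$

Write $H=H_{N,N'}$ and $s^2=\operatorname{Var}H$.

Fix $r_0$ large. By continuity of translation in $L_2$, we can partition $\mathbb R^d$ into a grid of cubes, of fixed side, so small that

$$\int_{|x-z|\le r_0}k_z(x)k_{z'}(x)\,dx\ge c\quad\text{whenever }z,z'\text{ lie in the same cube}.\tag{2.13}$$

*Step 1: peaks.* For cubes $I,J$, let $|I-J|$ be the distance between their centres. Put $\lambda_I=\lambda(I)$ and $\lambda_I^*=\max_J\lambda_Je^{-b|I-J|/2}$. Call $I$ a *peak* if $\lambda_I^*=\lambda_I$. By the triangle inequality, any $J$ attaining the maximum in $\lambda_I^*$ is a peak. The exponential bound on $k$ gives $\Lambda\le C\lambda_I^*$ on $I$. Since $\lambda_J^*\le\lambda_I^*e^{b|I-J|/2}$, it also gives

$$\Lambda(x)\le C\lambda_Ie^{b|x-z|/2}\quad\text{for all }x,\text{ if }z\text{ lies in a peak }I.\tag{2.14}$$

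Let $\Pi=\sum_{J\text{ peak}}\min(1,\lambda_J)$. For $\theta\ge1$, Hölder's inequality yields

$$\begin{aligned}\int\min(\theta,\Lambda)&\le C\sum_{J\text{ peak}}\sum_I\min(\theta,\lambda_Je^{-b|I-J|/2})\\&\le C\theta^{2/3}\sum_{J\text{ peak}}\lambda_J^{1/3}\min(1,\lambda_J)^{2/3}\le C\theta^{2/3}n^{1/3}\Pi^{2/3}.\end{aligned}$$

In the original coordinates, the left side is $n\int\min[\theta/(na^d),f_a]$. The choice $\theta=na^d$ therefore gives $\Pi\ge ca^{-d}$. The choice $\theta=1$ gives $A=o(n)$ and $A^2/n\le C(A/n)^{1/2}\Pi$. Thus

$$\Pi\ge ca^{-d},\qquad A^2/n=o(\Pi).\tag{2.15}$$

*Step 2: $s^2\ge c\Pi$.* The pooled observations $z_i$ form a Poisson process of intensity $2\lambda$. Given this process, the sample labels $\varepsilon_i=\pm1$ are independent and symmetric. Put $W=U+V$ and $\chi=\sum\varepsilon_ik_{z_i}/W$. Then

$$(\sqrt U-\sqrt V)^2=W\big(1-\sqrt{1-\chi^2}\big)\le W\chi^2.\tag{2.16}$$

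The power series of $1-\sqrt{1-\chi^2}$ starts with $\chi^2/2$ and has nonnegative coefficients. So, for $i<j$, the conditional mean of $\varepsilon_i\varepsilon_jH$ is at least $M_{ij}=\int k_{z_i}k_{z_j}/W$. By Bessel's inequality,

$$s^2\ge E\sum_{i<j}M_{ij}^2.\tag{2.17}$$

By Mecke's formula, Jensen's inequality, (2.13) and (2.14), the pairs lying in a given peak $I$ contribute to the right side at least

$$2\int_I\int_I\Big(\int\frac{k_zk_{z'}}{2\Lambda+2\kappa}\Big)^2\lambda(dz)\lambda(dz')\ge\frac{c\lambda_I^2}{(1+\lambda_I)^2}.$$

Peaks of small mass need a second bound. Let $H^{+z}$ be $H$ after an $X$-observation is added at $z$. The first term of the Fock space expansion of the variance [8, Chapter 18] gives

$$s^2\ge\int[E(H^{+z}-H)]^2\lambda(dz).$$

For $z$ in a peak $I$, (2.14) shows that

$$E(H^{+z}-H)\ge1-2\int\sqrt{\Lambda k_z}\ge1-C\sqrt{\lambda_I}.$$

This is at least $1/2$ when $\lambda_I$ is below a suitable positive constant. Use this bound for those peaks and (2.17) for the others. We get $s^2\ge c\Pi$. In particular, by (2.15), $R^{2d}/s\to0$.

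*Step 3: normality in the Poisson model.* We truncate and then form a martingale, as Janson [7] does for $m$-dependent sequences. Let $H_I$ and $M_{ij}^I$ be the integrals defining $H$ and $M_{ij}$, restricted to the cube $I$. The matrix $(M^I_{ij})$ is positive semidefinite, with trace at most $C_0=\kappa\operatorname{vol}(I)$. Hence $\sum_{i,j}(M^I_{ij})^2\le C_0^2$, and by (2.16),

$$H_I\le C_0+\zeta_I,\qquad\zeta_I=2\sum_{i<j}\varepsilon_i\varepsilon_jM^I_{ij}.$$

Bonami's inequality [3, Chapter 5] states that $E\zeta^4\le81(E\zeta^2)^2$ for such a quadratic form in independent signs. Applied conditionally, it gives $E\zeta_I^4\le CE\sum_{i<j}(M_{ij}^I)^2$. As $\sum_I(M^I_{ij})^2\le M_{ij}^2$, (2.17) shows that, for $t\ge2C_0$,

$$\sum_IE(H_I-t)_+^2\le4t^{-2}\sum_IE\zeta_I^4\le Cs^2/t^2.$$

Take $t^2=s/R^d$, which tends to infinity. Each $H_I$ depends only on the observations within distance $R$ of $I$, so it is independent of $H_J$ for all but $CR^d$ cubes $J$. Therefore

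$$\operatorname{Var}\sum_I(H_I-t)_+\le CR^ds^2/t^2=o(s^2).$$

It thus suffices to treat $H'=\sum_I\min(H_I,t)$, whose variance is asymptotic to $s^2$. These series converge in $L_2$, because $H\le N+N'$.

Enumerate the cubes and reveal their labelled observations in turn. Let $\Delta_j$ be the resulting martingale differences of $H'$. Only $CR^d$ terms of $H'$ depend on the $j$th cube. Hence $|\Delta_j|\le CR^dt=o(s)$, and $\Delta_j$ depends only on observations within distance $CR$ of that cube. It follows that

$$\operatorname{Var}\sum_j\Delta_j^2\le CR^d\sum_jE\Delta_j^4\le CR^{3d}t^2s^2=o(s^4).$$

So $\sum\Delta_j^2/s^2\to1$ in probability. A martingale array whose differences are uniformly $o(1)$, and whose sums of squares tend to $1$ in probability, has a standard normal limit [6, Theorem 3.2]. Our rows are infinite, but they can be cut at finite indices with negligible error in $L_2$. Thus $(H-EH)/s\to N(0,1)$.

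*Step 4: fixed sample sizes.* Fix $p,q$. Put $d_i=D_{X_i}H_{p,q}$, $e_i=\sqrt U-\sqrt{U-k_{X_i}}$ and $\Xi=\int\min(U,\kappa)$. We have

$$k_{X_i}=2\sqrt Ue_i-e_i^2,\qquad e_i\le k_{X_i}/\sqrt U,\qquad\sum_ie_i^2\le\min(U,\kappa),\qquad\int e_i^2\le1.$$

The first identity gives

$$d_i=\int[2(\sqrt U-\sqrt V)e_i-e_i^2],\qquad2\sum_ie_i=\sqrt U+\sum_ie_i^2/\sqrt U.$$

Also $\int(\sqrt U-\sqrt V)\sqrt U=(p-q+H_{p,q})/2$, and $\sum e_i^2/\sqrt U\le\min(U,\kappa)^{1/2}$. Schwarz's inequality now yields

$$\sum_id_i^2\le8H_{p,q}+2\Xi,\qquad\Big|\sum_id_i\Big|\le|p-q|+2(H_{p,q}+\Xi).\tag{2.18}$$

Suppose that $|p-n|+|q-n|\le r\le n/2$, and put $A_r=1+A+r^2/n$. Then $E\Xi\le CA$. By (2.3), and since $\int(\sqrt{EU}-\sqrt{EV})^2=(\sqrt p-\sqrt q)^2$, we have $EH_{p,q}\le CA_r$. By (2.1), (2.18) and its counterpart for the $Y$-sample, $\operatorname{Var}H_{p,q}\le CA_r$. The quantities $D_{X_i}\Xi$ lie in $[0,1]$ and, by concavity, sum to at most $\Xi$. So $\operatorname{Var}\Xi\le E\Xi$. Altogether, $\|H_{p,q}+\Xi\|_2\le CA_r$.

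Let $\mathcal G_p$ be generated by the unordered sample $\{X_1,\dots,X_p\}$, by $X_{p+1},X_{p+2},\dots$, and by all the $Y_j$. These $\sigma$-fields decrease in $p$. For fixed $q$, the increment $\delta_p=H_{p,q}-H_{p-1,q}$ is $\mathcal G_{p-1}$-measurable. Hence the variables $\delta_p-E(\delta_p\mid\mathcal G_p)$ are orthogonal. By symmetry,

$$E(\delta_p\mid\mathcal G_p)=p^{-1}\sum_id_i,\qquad E\delta_p^2=p^{-1}E\sum_id_i^2 .$$

Sum the increments in one index and then in the other, and use (2.18). With $r=|p-n|+|q-n|\le n/2$, we get

$$\|H_{p,q}-H_{n,n}\|_2\le C\big[(rA_r/n)^{1/2}+r(r+A_r)/n\big]\le C[1+r(r+A)/n].$$

The final bound also holds for $r>n/2$, since then $|H_{p,q}-H_{n,n}|\le2n+r\le10r^2/n$. Averaging its square over $(p,q)=(N,N')$ gives

$$\|H-H_{n,n}\|_2\le C(1+A/\sqrt n)=o(s),$$

by (2.15) and Step 2. Since $H_{n,n}=2n(1-\hat\rho)$, both assertions follow from Steps 1–3. ∎

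In the following remarks $d=1$.

*Remark 2.1 (the centring).* Let $k$ be bounded, and put $\rho_a=\int\sqrt{f_ag_a}$ and $\epsilon=\sup k/(2na)$. Since $2\sqrt{f_a}\,(\sqrt{f_a}-E\hat f^{1/2})=E(\hat f^{1/2}-\sqrt{f_a})^2$, independence of the samples and (2.3) give

$$0\le\rho_a-E\hat\rho\le\int_{f_ag_a>0}\Big[\sqrt{g_a/f_a}\,\min(f_a,\epsilon)+\sqrt{f_a/g_a}\,\min(g_a,\epsilon)\Big].\tag{2.19}$$

If $f,g,k$ are uniform on $[0,1]$, $[\frac12,\frac32]$, $[-\frac12,\frac12]$, then $\rho_a=\rho+a/3$ for $a<\frac12$, and the right side of (2.19) is $O(\epsilon)$. For $a=n^{-1/5}$, therefore, $\sqrt n(\hat\rho-\rho)\to\infty$ in probability.

Suppose instead that $k$ is bounded with bounded support, that $g=e^\ell f$ with $\ell$ bounded and Lipschitz, and that $E|X_1|^3<\infty$. Let $E_x$ denote the mean under the density $y\mapsto k_y(x)f(y)/f_a(x)$. Then

$$0\le\rho_a-\rho=\int f_a(x)\big[(E_xe^\ell)^{1/2}-E_xe^{\ell/2}\big]dx\le Ca^2.$$

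Splitting the integral in (2.19) at $|x|=\epsilon^{-1/4}$ bounds it by $C\epsilon^{3/4}$. So if $n^{1/3}a\to\infty$ and $n^{1/4}a\to0$, Theorem 2.2 gives

$$\sqrt n(\hat\rho-\rho)\to N\big(0,\tfrac12(1-\rho^2)\big),\qquad nE(\hat\rho-\rho)^2\to\tfrac12(1-\rho^2).$$

Here $f$ itself need not be continuous or bounded.

*Remark 2.2 (failure of linearity).* When $\beta>0$, $n\operatorname{Var}\hat\rho$ need not tend to $\sigma^2$. Let $k$ and $g$ be uniform on $[-\frac12,\frac12]$ and $[0,1]$, and let $a_n=n^{-1/2}$. Build $F$ in stages. At stage $j$, spread mass $1/n_j$ over each of $\lfloor\sqrt{n_j}/20\rfloor$ short intervals in $[0.6,0.9]$. Place them more than $2a_{n_j}$ from one another and from all earlier intervals, and keep the total length of all intervals below $0.1$. Let $n_j$ grow so fast that this is possible, that the stages after the $j$th carry mass at most $1/n_j$, and that all stages together carry mass less than $1$. Spread the remaining mass uniformly on $[0,\frac12]$. Then $0<\rho<1$.

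Take $n=n_j$, and let $B_j$ be the union of the intervals of stage $j$. For $z\in B_j$ and $|x-z|\le a/2$, the variable $aU'(x)$ is binomial with mean at most $2$, and $aV(x)$ is binomial with mean $\sqrt n$. Hence $\phi_n(z)\ge cn^{1/4}$. Thus $\int_{B_j}\phi_n^2\,dF\ge c$, although $F(B_j)\to0$. Apply Fatou's lemma off $B_j$ in (2.9). This gives $\limsup n\operatorname{Var}\hat\rho>\sigma^2$. So (2.7) fails, while (1.4) holds.

*Remark 2.3 (the case $\rho=0$).* Keep $k$ and $a_n$ as in Remark 2.2. Let $g$ be uniform on $[-1,0]$, and let $f(x)=2x$ on $[0,1]$. Then $\hat\rho=0$ whenever no $X_i$ lies in $[0,a]$. This event has probability tending to $e^{-1}$, so (1.4) fails.

*Remark 2.4 (the case $\rho=1$).* For $f=g$, (1.4) can fail under (1.3) even if $f$ is almost everywhere continuous, $k$ is bounded and $|u|k(u)\to0$.

We begin with a lattice version. Let $\pi$ put mass $1/2$ at $0$ and mass $1/(2m)$ at each of $m+1,\dots,2m$, and call its support $S_m$. Let $\mu_l,\nu_l$, $l\in S_m$, be independent Poisson variables of mean $1$. Put

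$$\Theta_m=\sum_{x\in\mathbb Z}[(\pi*\mu)(x)\,(\pi*\nu)(x)]^{1/2},$$

and let $\Theta_m^0$ be its value when $\mu_0,\nu_0$ are replaced by $0$. Then

$$2(\Theta_m-\Theta_m^0)=\sqrt{\mu_0\nu_0}+\sum_{l=m+1}^{2m}\Big[\sqrt{(\mu_l+\mu_0/m)(\nu_l+\nu_0/m)}-\sqrt{\mu_l\nu_l}\Big].$$

We have $\sqrt{\mu_l+\mu_0/m}=\sqrt{\mu_l}+1_{\{\mu_l=0\}}\sqrt{\mu_0/m}+O(\mu_0/m)$. By the law of large numbers, $(\Theta_m-\Theta_m^0)/\sqrt m\to c(\sqrt{\mu_0}+\sqrt{\nu_0})$ in probability, with $c>0$. Moreover, $\Theta_m^0$ is independent of $(\mu_0,\nu_0)$, and $\operatorname{Var}\Theta_m^0\le2m$ by (2.1) and (2.2) with counting measure. So, along a subsequence, $(\Theta_m-E\Theta_m^0)/\sqrt m$ has a limit law with a nondegenerate discrete convolution factor. By Cramér's decomposition theorem, this law is not normal.

Now set $k=\sum_{j\ge0}\epsilon_jk^{(j)}$ and $f=\sum_{j\ge0}w_jf^{(j)}$. Here $k^{(0)}$ and $f^{(0)}$ are uniform on $[0,1]$, and $\epsilon_0,w_0\in(0,1)$ make the total masses $1$. Let $a_n=1/j$ for $n_j\le n<n_{j+1}$, $j\ge1$. Starting from $n_0=2$, make the following choices at stage $j\ge1$.

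(a) Put $\epsilon_j=2^{-j}/n_{j-1}$. By (2.3), the partial kernel $\sum_{i<j}\epsilon_ik^{(i)}$ with bandwidth $1/j$ gives $E\int(\sqrt U-\sqrt V)^2\le C_j$, whatever $n$, $\epsilon_0$ and the density on $[0,1]$ may be. Choose $m=m_j$ in the subsequence above with $\epsilon_j\sqrt m\ge j(C_j+1)$.

(b) Choose $n_j>\max(n_{j-1},j^2)$ so large that $w_j=(m+1)/n_j\le\epsilon_j$. Require also that the counts of $n_j$ trials in $m+1$ classes of probability $1/n_j$ be within $1/j$, in total variation, of independent Poisson variables of mean $1$.

(c) Place a copy $y+\theta S_m$ of $S_m$ inside $(2^{-j},2^{1-j})$. Let $f^{(j)}$ be uniform on the intervals of length $\eta'$ centred at its points. Let $\bar k$ be the kernel which, at bandwidth $1/j$, spreads each mass $\pi(l)$ uniformly over an interval of length $\eta$ centred at $\theta l$. Choose $\eta<\theta/2$ so small that, for $n=n_j$ and with probability at least $1-1/j$, the translate of $\bar k$ at each observation from $f^{(0)},\dots,f^{(j-1)}$ overlaps no other observation's translate. This is possible because those densities are bounded. Then choose $\eta'<\theta/2$ so small that moving the observations from $f^{(j)}$ to the centres of their intervals changes the statistic $T$, computed with $\bar k$, by at most $1$.

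(d) Let $k^{(j)}$ be a mixture of finitely many translates of $\bar k$, lying to the right of the earlier $k^{(i)}$ and separated from them and from one another by gaps longer than $j$. Since the harmonic series diverges, equally spaced translates can be weighted so that $(1+|u|)k^{(j)}(u)\le1$.

The resulting $f$, $k$ and $a_n$ have the stated properties. Take $n=n_j$. The observations lie in $[0,1]$, so the gaps in (d) split $2n-2T=\int(\sqrt U-\sqrt V)^2$ into three parts. The earlier kernels contribute a term of mean at most $C_j$, and the later kernels contribute at most $2$. The kernel $k^{(j)}$ contributes $\epsilon_j(2n-2\bar T)$, where $\bar T$ is $T$ computed with $\bar k$. With probability tending to $1$, no observation comes from a later $f^{(i)}$. By (b) and (c), we can therefore couple $\bar T$ and $\Theta_{m_j}$ so that $P(|\bar T-\Theta_{m_j}|\le1)\to1$. Thus $T$, suitably centred and divided by $\epsilon_j\sqrt{m_j}$, has the nonnormal limit found above. By the convergence of types theorem, (1.4) fails.
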